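\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A Short Error Analysis of the Implicit Low-Rank Method with
Spectral Deferred Correction for Matrix Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the local error estimate of Li, Jiang and Cheng
for the SDC-mBUG method, which combines spectral deferred correction (SDC) with an
implicit low-rank Galerkin step. The setting is theirs: a right-hand side with Lipschitz
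constant $L$, a sufficiently smooth solution, and a time step with $hL\le\gamma<1$.
With $P+1$ nodes and $K$ corrections, the local error is
$\mathcal{O}(h^{\min(K+2,P+2)})$ plus a weighted sum of the truncation tolerances.

The proof rests on one inequality, which bounds the error of a whole sweep by the error
of an approximation to the time derivative of the solution. A piecewise constant
approximation handles the first sweep, and an interpolating polynomial handles each
correction. No auxiliary full-rank iterate and no earlier error estimate is needed.
The error constant depends on a bound for a higher derivative of the solution. The
original statement does not list this dependence, and we show by an example that it
cannot be removed.
\end{abstract}

\noindent\textbf{Keywords:} low-rank approximation, implicit method, spectral deferred
correction, local truncation error

\section{Introduction}\label{sec:intro}

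We study the accuracy of a low-rank time integrator for the matrix differential equation
\begin{equation}\label{eq:ode}
  \dot X(t)=F(X(t),t),\qquad X(t)\in\R^{m_1\times m_2},\qquad X(0)=X_0,\qquad 0\le t\le T.
\end{equation}
The motivating case is $F(X,t)=\sum_{j}A_jXB_j^\top+G(t)$, which comes from linear
partial differential equations on tensor product grids. Linearity plays no role below.

Dynamical low-rank approximation \cite{KL} evolves a factored approximation of $X(t)$ by
projecting $F$ onto a tangent space of a fixed-rank manifold. The basis update and
Galerkin (BUG) integrators \cite{CL,CKL} realize this idea robustly, and high-order
versions are analyzed in \cite{NR,HKS}. Their error bounds involve the part of $F$ that
the projection discards. Appel\"o and Cheng \cite{AC} removed this term by adding the
column and row spaces of a truncated value of $F$ to the bases. The resulting merge-BUG
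(mBUG) method is implicit and of first order. Li, Jiang and Cheng \cite{LJC} raised its
order by spectral deferred correction (SDC) \cite{DGR}. A different low-rank scheme based
on Picard and SDC iterations, with rank bounds, is studied in \cite{BDS}.

The main theorem of \cite[Theorem 3.2]{LJC} bounds the local error of their SDC-mBUG
method and determines how the truncation tolerances may depend on the correction level.
We know of no proof other than the original one. It imports the first-order estimate of
\cite{AC} and introduces an auxiliary full-rank implicit iterate at every correction
substep. That iterate is compared once with the exact solution and once with the low-rank
solution, and the two estimates are combined in a nested induction over nodes and levels.

The purpose of this work is to replace that argument by a single inequality,
Lemma~\ref{lem:sweep}. Every sweep of the method, including the first, integrates some
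approximation $p$ of $\dot X$, and its bases contain the values of $p$ at the nodes.
Projecting onto these bases therefore costs no more than the error already present in
$p$. Hence the error of a sweep is at most a constant times $h\sup\|p-\dot X\|$ plus the
tolerances. Suitable choices of $p$ then reduce the theorem to a scalar recurrence.

Two ingredients come from earlier work. The fact that the Galerkin projection fixes the
matrices used to build the bases underlies \cite[Lemma 3.3]{AC} and is also used in
\cite{LJC}. Comparing an SDC iterate directly with the exact solution, and viewing the
sweep as a perturbed Picard iteration, is the approach of Causley and Seal \cite{CS} for
full-rank SDC. What we add is the formulation through $p$, which covers the projection,
the truncations and both stages of the method at once.

We obtain the same bound as \cite{LJC}, for the same scheme and under the same
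restriction $hL\le\gamma<1$, where $L$ is the Lipschitz constant of $F$. Boundedness of
$F$ is needed only along the exact solution. One point in the statement has to be made
precise. In \cite{LJC}, smoothness is assumed in the review of SDC and is used for the
quadrature error, but it is not listed among the data on which the error constant
depends. We list it, because without it the statement is false.

Section~\ref{sec:background} recalls the mBUG step and SDC. Section~\ref{sec:method}
describes the scheme and proves the theorem. Section~\ref{sec:example} gives the example
on smoothness, and Section~\ref{sec:conclusions} contains concluding remarks.

\section{Background review}\label{sec:background}

This section fixes notation and recalls the two building blocks of the scheme.

\subsection{Notations and preliminaries}

The norm $\|\cdot\|$ is the Frobenius norm. A truncation with tolerance $\eps$ is any map
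$\T_\eps$ with
\[
  \|\T_\eps(Z)-Z\|\le\eps,\qquad \rank\T_\eps(Z)\le\rank Z .
\]
Hard and soft thresholding of singular values, and the rounded sums of \cite{LJC}, are of
this type. We consider one time step $[t_n,t_{n+1}]$ of length $h$, with nodes
\[
  t_n=\tau_0<\tau_1<\dots<\tau_P=t_{n+1},\qquad h_m=\tau_{m+1}-\tau_m,\qquad P\ge1 .
\]
Let $\ell_0,\dots,\ell_P$ be the Lagrange polynomials of these nodes, and let
$\Lambda=\max_{t\in[t_n,t_{n+1}]}\sum_j|\ell_j(t)|$ be their Lebesgue constant. It is
invariant under shifting and scaling of the interval. For a fixed family of nodes, such
as the Gauss--Lobatto nodes, it therefore depends only on $P$.

\subsection{The mBUG method}\label{sec:mbug}

Let $Y,R,D\in\R^{m_1\times m_2}$. Choose $\widehat U$ and $\widehat V$ with orthonormal
columns whose ranges contain, respectively, the column spaces and the row spaces of these
three matrices. A \emph{Galerkin step} on $[\tau_m,\tau_{m+1}]$ with data $(Y,R,D)$ and
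tolerance $\eps$ solves
\[
  \widehat S=\widehat U^\top\bigl(Y+R+h_mF(\widehat U\widehat S\widehat V^\top,\tau_{m+1})\bigr)\widehat V
\]
and returns $Y^+=\widehat U\,\T_\eps(\widehat S)\,\widehat V^\top$. If $F$ has Lipschitz
constant $L$ and $h_mL<1$, the right-hand side is a contraction in $\widehat S$, so the
solution exists and is unique.

Put $\widehat Y=\widehat U\widehat S\widehat V^\top$ and
$\Pi Z=\widehat U\widehat U^\top Z\widehat V\widehat V^\top$. The map $\Pi$ is an
orthogonal projection, so it does not increase norms, and it fixes $Y$, $R$ and $D$. Thus
$\widehat Y=\Pi(Y+R+h_mF(\widehat Y,\tau_{m+1}))$, and the step satisfies
\begin{equation}\label{eq:galerkin}
  \widehat Y=Y+R+h_mD+h_m\Pi\bigl(F(\widehat Y,\tau_{m+1})-D\bigr),
  \qquad \|Y^+-\widehat Y\|\le\eps .
\end{equation}

The mBUG step of \cite{AC} is the Galerkin step with $R=0$ and with $D$ a truncation of
$F(Y,\tau_m)$. Its bases also contain the solutions of the K- and L-steps of the BUG
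integrator. These additional vectors do not affect \eqref{eq:galerkin}, so we do not need
their definition.

\subsection{Spectral deferred correction method}

Implicit SDC \cite{DGR} starts with a sweep of implicit Euler steps through the nodes.
Each further sweep uses the polynomial $p$ that interpolates the values of $F$ at the
previous iterates, and computes
\[
  Y_{m+1}=Y_m+h_mF(Y_{m+1},\tau_{m+1})
  +\Bigl(\int_{\tau_m}^{\tau_{m+1}}p(t)\,dt-h_m\,p(\tau_{m+1})\Bigr).
\]
In the low-rank scheme, a truncation of the last bracket takes the role of $R$.

\section{Numerical method}\label{sec:method}

We state the scheme of \cite{LJC} in Section~\ref{sec:scheme} and analyze it in
Section~\ref{sec:analysis}.

\subsection{The SDC-mBUG method}\label{sec:scheme}

Let $K\ge0$ be the number of corrections. We write $X^{(k)}_m$ for the approximation to
$X(\tau_m)$ at level $k=1,\dots,K+1$. Every level starts from $X^{(k)}_0=X_n$.

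\medskip\noindent\textbf{Initial approximation.}
For $m=0,\dots,P-1$, obtain $X^{(1)}_{m+1}$ by the mBUG step with tolerance $\eps_s$ and
data
\[
  \bigl(X^{(1)}_m,\;0,\;F^{(0)}_m\bigr),\qquad
  F^{(0)}_m=\T_{\eps_f}\bigl(F(X^{(1)}_m,\tau_m)\bigr).
\]

\noindent\textbf{Successive corrections.}
For $k=1,\dots,K$, form
\begin{gather*}
  F^{(k)}_j=\T_{\eps_f^{(k)}}\bigl(F(X^{(k)}_j,\tau_j)\bigr)\quad(0\le j\le P),\qquad
  p^{(k)}(t)=\sum_{j=0}^P\ell_j(t)F^{(k)}_j,\\
  R^{(k)}_m=\T_{\eps_r^{(k)}}\Bigl(\int_{\tau_m}^{\tau_{m+1}}p^{(k)}(t)\,dt-h_mF^{(k)}_{m+1}\Bigr)
  \quad(0\le m<P).
\end{gather*}
For $m=0,\dots,P-1$, obtain $X^{(k+1)}_{m+1}$ by the Galerkin step with tolerance
$\eps_s^{(k+1)}$ and data
\[
  \bigl(X^{(k+1)}_m,\;R^{(k)}_m,\;F^{(k)}_{m+1}\bigr).
\]
The result of the time step is $X_{n+1}=X^{(K+1)}_P$. These are Steps I-1 to I-6 and C-1
to C-3 of \cite{LJC}, with the quadrature sum written as an integral.

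\subsection{Theoretical analysis}\label{sec:analysis}

Put $q=\min(K,P)+1$. We assume that there are constants $L,B,M>0$ such that, for all
matrices $Y,Z$ and all $t,\bar t\in[t_n,t_{n+1}]$,
\begin{gather}
  \|F(Y,t)-F(Z,\bar t)\|\le L\|Y-Z\|+L|t-\bar t|,\label{eq:lip}\\
  \|\dot X(t)\|\le B,\qquad X\in C^{q+1}([t_n,t_{n+1}]),\qquad
  \Bigl\|\frac{d^{q+1}X}{dt^{q+1}}(t)\Bigr\|\le M.\label{eq:smooth}
\end{gather}
The first bound in \eqref{eq:smooth} follows from the hypothesis $\|F\|\le B$ of
\cite{LJC}. The rest of \eqref{eq:smooth} quantifies their smoothness assumption. It asks
for at most the $P+2$ derivatives of $X$ behind their $\mathcal{O}(h^{P+2})$ quadrature
estimate. We first bound the error of one sweep and then deduce the theorem.

\begin{lemma}[Error of one sweep]\label{lem:sweep}
Assume \eqref{eq:lip} and $hL<1$. Let $p$ be a piecewise continuous matrix function with
$\|p-\dot X\|\le\rho$ on $(t_n,t_{n+1}]$. For $m=0,\dots,P-1$, let $Y_{m+1}$ result from a
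Galerkin step with data $(Y_m,R_m,p(\tau_{m+1}))$ and tolerance $\eps$, where
\[
  \Bigl\|R_m+h_m\,p(\tau_{m+1})-\int_{\tau_m}^{\tau_{m+1}}p(t)\,dt\Bigr\|\le\eps'.
\]
Then the errors $e_m=\|Y_m-X(\tau_m)\|$ and their maximum $E$ satisfy
\begin{equation}\label{eq:sweep}
  (1-hL)E\le e_0+2h\rho+P(\eps+\eps').
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$, put $D=p(\tau_{m+1})$, and subtract
$X(\tau_{m+1})=X(\tau_m)+\int_{\tau_m}^{\tau_{m+1}}\dot X\,dt$ from \eqref{eq:galerkin}:
\[
  \widehat Y-X(\tau_{m+1})=\bigl(Y_m-X(\tau_m)\bigr)
  +\Bigl(R_m+h_mD-\int_{\tau_m}^{\tau_{m+1}}\dot X\,dt\Bigr)
  +h_m\Pi\bigl(F(\widehat Y,\tau_{m+1})-D\bigr).
\]
The second term has norm at most $\eps'+h_m\rho$. Since $D$ is within $\rho$ of
$F(X(\tau_{m+1}),\tau_{m+1})$, the third has norm at most
$h_m(L\|\widehat Y-X(\tau_{m+1})\|+\rho)$. Move the term with $L$ to the left and use
$\|Y_{m+1}-\widehat Y\|\le\eps$ to get
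\[
  (1-h_mL)\,e_{m+1}\le e_m+2h_m\rho+\eps+\eps'.
\]
Hence $e_{m+1}-e_m\le h_m(LE+2\rho)+\eps+\eps'$. Sum these inequalities up to a node where
the maximum is attained. As $\sum_m h_m=h$, this gives
$E\le e_0+h(LE+2\rho)+P(\eps+\eps')$.
\end{proof}

\begin{theorem}[Local error of SDC-mBUG; {\cite[Theorem 3.2]{LJC}}]\label{thm:main}
Assume \eqref{eq:lip}, \eqref{eq:smooth}, $hL\le\gamma<1$ and $X_n=X(t_n)$. Define
\[
  \delta^{(1)}=\eps_s+h\eps_f,\qquad
  \delta^{(k+1)}=h\delta^{(k)}+\eta_k,\qquad
  \eta_k=\eps_s^{(k+1)}+h\eps_f^{(k)}+\eps_r^{(k)},
\]
so that $\delta^{(K+1)}=h^K\eps_s+h^{K+1}\eps_f+\sum_{k=1}^Kh^{K-k}\eta_k$. Then
\begin{equation}\label{eq:main}
  \|X_{n+1}-X(t_{n+1})\|\le C\bigl(\delta^{(K+1)}+h^{\min(K+2,P+2)}\bigr),
\end{equation}
where $C$ depends only on $L,B,M,P,K,\gamma$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $E_k=\max_m\|X^{(k)}_m-X(\tau_m)\|$, and let $C$ denote varying constants of the
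stated kind. Note that $h\le\gamma/L\le C$ and that $e_0=0$ in every sweep.

\emph{Initial approximation.} Here $R_m=0$, so Lemma~\ref{lem:sweep} applies with
$\eps'=0$ to any $p$ that is constant on each $(\tau_m,\tau_{m+1}]$, with a value whose
column and row spaces lie in the bases of that step. The choice $p=0$ has $\rho=B$ and
gives $E_1\le C(h+\eps_s)$. For the choice $p=F^{(0)}_m$ on $(\tau_m,\tau_{m+1}]$, we have
$\|X^{(1)}_m-X(t)\|\le E_1+Bh$ on that interval, so by \eqref{eq:lip}
\[
  \|p-\dot X\|\le\eps_f+L(E_1+Bh)+Lh\le C(\eps_f+h+\eps_s).
\]
The lemma now gives
\begin{equation}\label{eq:first}
  E_1\le C\bigl(\delta^{(1)}+h^2\bigr).
\end{equation}

\emph{Corrections.} Take $p=p^{(k)}$, $\eps=\eps_s^{(k+1)}$ and $\eps'=\eps_r^{(k)}$. Let
$\pi$ be the Taylor polynomial of $\dot X$ at $t_n$ of degree $q-1$, so that
$\|\dot X-\pi\|\le Mh^q$. Since $q-1\le P$, interpolation reproduces $\pi$, and
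$p-\pi=\sum_j\ell_j\,(F^{(k)}_j-\pi(\tau_j))$. Also
$\|F^{(k)}_j-\dot X(\tau_j)\|\le\eps_f^{(k)}+LE_k$. Therefore
\[
  \|p-\dot X\|\le\Lambda\bigl(\eps_f^{(k)}+LE_k+Mh^q\bigr)+Mh^q,
\]
and the lemma gives
\begin{equation}\label{eq:rec}
  E_{k+1}\le C\bigl(hE_k+\eta_k+h^{q+1}\bigr).
\end{equation}
Applying \eqref{eq:rec} $K$ times, starting from \eqref{eq:first}, yields
$E_{K+1}\le C(\delta^{(K+1)}+h^{K+2}+h^{q+1})$. This proves \eqref{eq:main}, because
$q+1=\min(K+2,P+2)\le K+2$.
\end{proof}

\begin{remark}\label{rem:tol}
The tolerances proposed in \cite{LJC} are
\[
  \eps_s=\mathcal{O}(h^2),\quad \eps_f=\mathcal{O}(h),\quad
  \eps_s^{(k+1)},\,\eps_r^{(k)}=\mathcal{O}(h^{k+2}),\quad
  \eps_f^{(k)}=\mathcal{O}(h^{k+1}).
\]
They give $\delta^{(K+1)}=\mathcal{O}(h^{K+2})$. For $P=K$ the local error is then
$\mathcal{O}(h^{K+2})$.
\end{remark}

\begin{remark}
An affine $F$ is bounded on all of $\R^{m_1\times m_2}$ only if its linear part vanishes.
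It is thus useful that $B$ enters only through $\dot X$. For the linear model of
Section~\ref{sec:intro}, both \eqref{eq:lip} and \eqref{eq:smooth} hold as soon as
$G\in C^q([0,T])$.
\end{remark}

\section{An example}\label{sec:example}

The following example shows that $M$ cannot be dropped from the list of data in
Theorem~\ref{thm:main}, even for analytic $F$.

\begin{example}[A source that vanishes at the nodes]
Let $m_1=m_2=1$, $K\ge1$, $t_n=0$, $X(0)=0$ and $0<h\le1/2$. Take nodes $\tau_j=c_jh$ with
fixed $c_j$, and set
\[
  F(X,t)=g(t)=\frac{h}{P+1}\prod_{j=0}^P\sin^2\Bigl(\frac th-c_j\Bigr).
\]
Then $|g|\le1$ and $|g'|\le1$. So $F$ is Lipschitz and globally bounded with $L=B=1$, and
we may take $\gamma=1/2$. The scheme evaluates $F$ only at the nodes, where it vanishes,
and $\T_\eps(0)=0$. Hence $X_{n+1}=0$, whereas
\[
  X(h)=\frac{h^2}{P+1}\int_0^1\prod_{j=0}^P\sin^2(x-c_j)\,dx
\]
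is a fixed positive multiple of $h^2$. With the tolerances of Remark~\ref{rem:tol}, the
bracket in \eqref{eq:main} is $\mathcal{O}(h^3)$. Letting $h\to0$ shows that no constant
depending only on $L,B,P,K,\gamma$ and the $c_j$ can serve in \eqref{eq:main}.
\end{example}

\section{Conclusions and future work}\label{sec:conclusions}

For a Lipschitz right-hand side, a smooth solution and $hL\le\gamma<1$, the local error
estimate for SDC-mBUG follows from the single inequality \eqref{eq:sweep}. The proof uses
the low-rank structure only through \eqref{eq:galerkin} and the truncation errors. It
therefore applies unchanged to any enlargement of the bases and to any truncation rule
that meets its tolerance. Like the original analysis, it gives no bound on the ranks and
does not cover the stiff regime $hL\ge1$. A natural next question is whether estimates
based on one-sided Lipschitz conditions, such as those of \cite{HY} for backward Euler
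with truncation, extend to the Galerkin sweeps considered here.

\end{document}
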